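# Two-sided Error Estimates in Generalized Bregman Distances for Non-convex Regularization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grasmair has bounded the generalized Bregman error of Tikhonov regularization with a non-convex regularization term by means of a variational inequality. We sharpen his bound by centring the inequality at the minimal value of the Tikhonov functional. Suppose that the scaled similarity term plus the generalized subgradient is convex, and that the Bregman distance satisfies a weak triangle inequality. Then the new bound is, up to a constant, also a lower bound, for each individual right hand side. For linear equations on Hilbert spaces with quadratic similarity term, two-sided quadratic bounds at the true solution alone imply that, for small regularization parameters, the error is equivalent to that of an explicit quadratic method. If these bounds are global, we obtain necessary and sufficient conditions for all Hölder rates up to $\delta^{2/3}$. Under a source condition, the equivalence extends to non-linear operators with quadratic remainder, for noise that is small relative to the parameter.

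AMS classification scheme numbers: 65J20; 47A52, 52A01

Keywords: Tikhonov regularization, non-convex regularization, Bregman distance, converse results, higher order rates, saturation.

## 1. Introduction

Error estimates describe how far the regularized solution of an ill-posed equation $F(x)=y^\dagger$ lies from a true solution $x^\dagger$ when only perturbed data $y$ are available. For a bounded linear operator between Hilbert spaces and the functional $\frac12\|Fx-y\|^2+\frac\alpha2\|x\|^2$, the error is known exactly. It equals
$$(\alpha+F^*F)^{-1}\bigl(F^*(y-y^\dagger)-\alpha x^\dagger\bigr). \tag{1}$$
For $\|y-y^\dagger\|\le\delta$, this formula yields the rates $O(\delta^{\nu/(\nu+1)})$ with $0<\nu\le2$, their converses, and the saturation at $\delta^{2/3}$ (see [5, 20]).

No such formula exists for a minimizer $\hat x$ of a general Tikhonov functional
$$\mathcal T_\alpha(x,y)=\mathcal S(F(x),y)+\alpha\mathcal R(x).$$
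For convex $\mathcal R$, the error is usually measured in the Bregman distance [2] and estimated by variational inequalities [1, 13]. Grasmair [9] extended this approach to non-convex $\mathcal R$ by means of a generalized Bregman distance $D$. He assumes that
$$\beta D(x)\le\mathcal R(x)-\mathcal R(x^\dagger)+\Phi\bigl(\mathcal S(F(x),y^\dagger)\bigr) \tag{2}$$
near $x^\dagger$ with a concave function $\Phi$, and that $\mathcal S$ satisfies a quasi-triangle inequality with constant $s$. If $\mathcal S(y,y^\dagger)$ and $\mathcal S(y^\dagger,y)$ are at most $\Delta$, his main theorem [9, Thm. 3.3] gives
$$\beta D(\hat x)\le\frac\Delta\alpha+\Phi(s\Delta)+\sup_{t\ge0}\Bigl[\Phi(st)-\frac t\alpha\Bigr]. \tag{3}$$
This estimate is one-sided and depends on the data only through $\Delta$. For quadratic regularization it stops at $D(\hat x)=O(\delta)$, although $O(\delta^{4/3})$ is attainable. As observed in [14], this barrier is common to the arguments that compare $\hat x$ only with $x^\dagger$.

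For convex $\mathcal R$, faster rates have been obtained with better comparison elements [12, 21, 23], with variational inequalities for a dual problem [10, 19, 25], and with fractional source conditions [11]. Converse results are known for linear methods on Hilbert spaces [7, 15, 20] and for $\ell^1$-regularization [18]. For general convex terms and linear operators, they are known in the range of low rates, for the residual [17] and for the Bregman distance with exchanged arguments [6]. Flemming [6] asks for higher order rates from variational inequalities with non-linear operators, and for converses in the norm or the usual Bregman distance. For non-convex terms, the closest result known to us is [22], which treats the rate $O(\delta)$ for critical points and the necessity of the source condition.

In this paper we determine the order of the error for individual data and without convexity of $\mathcal R$. The main result is Theorem 3.2. Its first part improves (3) under the assumptions of [9]. Its second part shows that the improved bound is attained up to a constant. This requires a weak triangle inequality for $D$, and convexity of the part of the Tikhonov functional that remains after $D$ has been split off. The third part shows that the triangle inequality is necessary if the lower bound is to hold for all similarity terms with this convexity property. As a consequence, Theorem 3.6 shows that two regularization terms with the same subgradient at $x^\dagger$ have equivalent errors, provided their Bregman distances are equivalent to a common superlinear gauge and the same convexity holds. Corollary 3.4 gives upper rates up to $O(\delta^{4/3})$ for Hilbert data spaces and non-linear operators, under one-sided conditions that involve no convexity.

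Sections 4 and 5 make the two-sided estimates explicit. On Hilbert spaces, under quadratic bounds at $x^\dagger$, the error is equivalent to (1) with $x^\dagger$ replaced by the derivative of $\mathcal R$ at $x^\dagger$. This applies to a phase separation functional for which $\mathcal T_\alpha$ is not convex on any neighbourhood of $x^\dagger$. For linear equations on Banach spaces, the error is equivalent to an explicit distance function. The lower bounds do not cover pure sparsity terms (see Remark 3.7).

## 2. Radial Bregman Distances

Let $X$ be a set, let $\mathcal R\colon X\to\mathbb R\cup\{+\infty\}$, and let $U\subset X$ be a set that contains $x^\dagger$ and on which $\mathcal R$ is finite. The first definition is that of [9], restricted to $U$.

**Definition 2.1 (W-Bregman distance)** *Let $W$ be a family of real valued functions on $X$. We call $w\in W$ a subgradient of $\mathcal R$ at $x^\dagger$ if the Bregman distance*
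$$D(x):=D_W^w(x^\dagger;x):=\mathcal R(x)-\mathcal R(x^\dagger)-\bigl(w(x)-w(x^\dagger)\bigr)$$
*is non-negative on $U$.*

We fix such a subgradient $w$. For the rest of this section, $X$ is a real vector space and $U$ is convex. We will also need a Bregman distance at base points where no subgradient is available.

**Definition 2.2 (Radial Bregman distance)** *For $u,x\in U$ let $x_t:=u+t(x-u)$ and*
$$B(u;x):=D(x)-D(u)-\inf_{0<t\le1}\frac{D(x_t)-D(u)}t=\sup_{0<t\le1}\frac{(1-t)D(u)+tD(x)-D(x_t)}t .$$

The choice $t=1$ shows that $B(u;x)\in[0,+\infty]$. The infimum is a variant of the radial epiderivative of non-convex optimization [8]. If $w$ is affine and $\mathcal R$ is convex and differentiable, then $B(u;x)$ is the usual Bregman distance with base point $u$.

**Definition 2.3 (Weak triangle inequality)** *We say that $D$ satisfies the weak triangle inequality with constants $\beta,K>0$ if*
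$$\beta D(x)\le K D(u)+B(u;x)\qquad\text{for all }u,x\in U. \tag{4}$$

A related property of convex functionals, the approximate symmetry of Bregman distances, is studied in [16]. Although (4) involves every base point $u$, it follows from bounds at $x^\dagger$ alone.

**Definition 2.4 (Gauge)** *A function $N\colon X\to[0,\infty)$ is a gauge if there exist $c\ge1$ and $q>1$ such that*
$$N(h+k)\le c\bigl(N(h)+N(k)\bigr),\qquad N(th)\le c\,t^qN(h)$$
*for all $h,k\in X$ and $0\le t\le1$.*

**Lemma 2.5** *Let $N$ be a gauge, let $0<m\le M$, and assume that*
$$mN(x-x^\dagger)\le D(x)\le MN(x-x^\dagger)\qquad\text{for all }x\in U. \tag{5}$$
*Then, for every $\theta\in(0,1)$, the inequality (4) holds with $\beta=1-\theta$ and a constant $K=K_\theta$ that depends only on $\theta$, $c$, $q$, and $M/m$.*

Proof: Let $C_0:=c^2M/m$ and $t:=(\theta/C_0)^{1/(q-1)}\in(0,1)$. Since $x_t-x^\dagger=(1-t)(u-x^\dagger)+t(x-x^\dagger)$, we have
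$$D(x_t)\le c^2M\bigl(N(u-x^\dagger)+t^qN(x-x^\dagger)\bigr)\le C_0D(u)+\theta tD(x).$$
Hence $B(u;x)\ge(1-\theta)D(x)-(C_0/t)D(u)$. □

**Example 2.6** Every power $\|h\|^q$ of a seminorm with $q>1$ is a gauge, and so is every finite sum of gauges. On $L^r$ with $1<r<\infty$, the functional $\int(|x^\dagger|+|h|)^{r-2}h^2$ is a gauge with $q=\min\{2,r\}$. It is equivalent to the Bregman distance of $\int|x|^r$ (see [3]). Condition (5) requires neither convexity nor continuity of $\mathcal R$ away from $x^\dagger$.

## 3. Two-sided Error Estimates

Let $X$ and $Y$ be sets, $F\colon X\to Y$, $y^\dagger=F(x^\dagger)$, and $\mathcal S\colon Y\times Y\to[0,+\infty]$. For given $\alpha>0$ and $y\in Y$ we write
$$J(x):=\frac1\alpha\mathcal T_\alpha(x,y),\qquad \ell(x):=\frac1\alpha\mathcal S(F(x),y)+w(x)-w(x^\dagger).$$
Thus $J=\ell+D+\mathcal R(x^\dagger)$ on $U$.

A *regularized solution* is any minimizer $\hat x$ of $J$ on $U$ with $J(\hat x)<\infty$. This includes every global minimizer with finite value that lies in $U$. Conditions for the existence and convergence of minimizers are collected in [9, 13]. We do not need them here.

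**Definition 3.1** *For $\beta>0$, we denote by $\Lambda_\beta(\alpha,y)\in[0,+\infty]$ the smallest number $\Lambda$ for which the centred variational inequality*
$$\beta D(x)\le J(x)-\inf_UJ+\Lambda \tag{6}$$
*holds for all $x\in U$.*

**Theorem 3.2** *Let $\alpha,\beta>0$ and $y\in Y$, and let $\hat x$ be a regularized solution.*

*(i) We have $\beta D(\hat x)\le\Lambda_\beta(\alpha,y)$. Assume in addition that (2) holds on $U$ with a concave, non-decreasing function $\Phi$ satisfying $\Phi(0)=0$. Assume also that $\mathcal S(y_0,y_1)\le s(\mathcal S(y_0,y_2)+\mathcal S(y_2,y_1))$ for all $y_0,y_1,y_2\in Y$, and that $\mathcal S(y,y^\dagger),\mathcal S(y^\dagger,y)\le\Delta$. Then*
$$\Lambda_\beta(\alpha,y)\le\frac\Delta\alpha+\Phi(s\Delta)+\sup_{t\ge0}\Bigl[\Phi(st)-\frac t\alpha\Bigr]-\bigl(J(x^\dagger)-J(\hat x)\bigr). \tag{7}$$

*(ii) Let $U$ be a convex subset of a vector space, let $\ell$ be convex on $U$, and let (4) hold. Then*
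$$\frac1K\Lambda_\beta(\alpha,y)\le D(\hat x)\le\frac1\beta\Lambda_\beta(\alpha,y). \tag{8}$$

*(iii) Let $U$ be convex, $w$ concave on $U$, and $F$ linear and injective. Assume that the first inequality in (8) holds for all regularized solutions and for every convex function $\mathcal S(\cdot,y)\colon Y\to[0,+\infty]$ for which $\ell$ is convex. Then (4) holds with the same constants.*

Proof: (i) The first assertion is (6) for $x=\hat x$. Now let $x\in U$ with $t:=\mathcal S(F(x),y)<\infty$. Since $\Phi$ is monotone and sub-additive, (2) gives
$$\beta D(x)-J(x)\le-\mathcal R(x^\dagger)+\Phi(s\Delta)+\Phi(st)-\frac t\alpha .$$
Moreover,
$$\inf_UJ\le\mathcal R(x^\dagger)+\frac\Delta\alpha-\bigl(J(x^\dagger)-J(\hat x)\bigr).$$
Adding the two inequalities and taking the supremum over $x$ proves (7).

(ii) Let $x\in U$ with $J(x)<\infty$, and let $x_t=\hat x+t(x-\hat x)$ with $0<t\le1$. By the minimality of $\hat x$ and the convexity of $\ell$,
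$$J(\hat x)\le J(x_t)\le(1-t)J(\hat x)+tJ(x)-\bigl[(1-t)D(\hat x)+tD(x)-D(x_t)\bigr].$$
We subtract $J(\hat x)$, divide by $t$, and take the supremum over $t$. This gives $B(\hat x;x)\le J(x)-J(\hat x)$. With (4) we obtain
$$\beta D(x)\le J(x)-J(\hat x)+KD(\hat x), \tag{9}$$
that is, $\Lambda_\beta(\alpha,y)\le KD(\hat x)$.

(iii) Fix $u,x\in U$. Let $x_t=u+t(x-u)$ and $a:=\inf_{0<t\le1}(D(x_t)-D(u))/t$. If $a=-\infty$, then $B(u;x)=+\infty$ and (4) holds. Otherwise define
$$\mathcal S(Fx_t,y):=\alpha\bigl(c_0-at-w(x_t)\bigr)\qquad\text{for }0\le t\le1,$$
and $\mathcal S(\cdot,y):=+\infty$ elsewhere. This is well defined, because $F$ is injective and $a=0$ if $u=x$. A finite concave function on $[0,1]$ is bounded above, so $\mathcal S(\cdot,y)$ is non-negative for large $c_0$. It is also convex.

The function $\ell$ is affine on the segment and infinite elsewhere, hence convex. Moreover,
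$$J(x_t)-J(u)=D(x_t)-D(u)-at\ge0 .$$
Thus $u$ is a regularized solution, and $J(x)-J(u)=B(u;x)$. Inequality (6) with $\Lambda=KD(u)$ is now precisely (4). □

**Remark 3.3** Since $J(x^\dagger)\ge J(\hat x)$, part (i) contains (3). The supremum in (3) is the term $\Psi(\alpha)/\alpha$ of [9], with $\Psi$ normalized as in the proof given there. It vanishes if $\Phi(t)\le\gamma t$ and $\alpha\le1/(\gamma s)$, which is the case of exact penalization.

The upper bound in (8) is immediate from the definition. The lower bound says that nothing but a constant is lost: every error estimate for $\hat x$, however it was obtained, implies a centred variational inequality of the same order. It needs no source condition, no noise model, and no triangle inequality for $\mathcal S$.

The upper bound alone already passes the barrier $O(\delta)$. The next result combines it with a linear term in the variational inequality. The completion of the square in its proof is familiar from the convex case [12, 23, 25].

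**Corollary 3.4** *Let $Y$ be a Hilbert space, $\mathcal S(z,y)=\frac12\|z-y\|^2$, and $\|y-y^\dagger\|\le\delta$. For some $p\in Y$ let $G(x):=\mathcal R(x)-\mathcal R(x^\dagger)-\langle p,F(x)-y^\dagger\rangle$. Assume that, with $\Phi$ as in Theorem 3.2,*
$$\beta D(x)\le G(x)+\Phi\bigl(\|F(x)-y^\dagger\|^2\bigr)\qquad\text{for all }x\in U. \tag{10}$$
*Let $\tau(\alpha):=\inf_{u\in U}\bigl[G(u)+\|F(u)-y^\dagger+\alpha p\|^2/\alpha\bigr]$. Then*
$$\beta D(\hat x)\le\frac{\delta^2}\alpha+\tau(\alpha)+\Phi\bigl(4\delta^2+4\alpha^2\|p\|^2\bigr)+\sup_{t\ge0}\Bigl[\Phi(4t)-\frac t\alpha\Bigr].$$
*In particular, let $\Phi(t)=\gamma t^\kappa$ with $\frac12\le\kappa\le1$, and let $\tau(\alpha)\le C\alpha^{2\kappa}$ for small $\alpha$. Then the choice $\alpha\sim\delta^{2/(2\kappa+1)}$ gives*
$$D(\hat x)=O\bigl(\delta^{4\kappa/(2\kappa+1)}\bigr).$$

Proof: Write $z=F(x)-y^\dagger$ and $\zeta=y-y^\dagger-\alpha p$. Up to an additive constant, which does not affect (6), we have $J(x)=G(x)+t/\alpha$ with $t=\frac12\|z-\zeta\|^2$. Hence $\inf_UJ\le\tau(\alpha)+\delta^2/\alpha$. Since $\|z\|^2\le4t+2\|\zeta\|^2$, inequality (10) gives
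$$\beta D(x)-J(x)\le\Phi(2\|\zeta\|^2)+\Phi(4t)-t/\alpha .$$
The estimate follows from the first assertion of Theorem 3.2(i).

For $\kappa<1$ the supremum is $O(\alpha^{\kappa/(1-\kappa)})$, which is $O(\alpha^{2\kappa})$. For $\kappa=1$ it vanishes when $\alpha$ is small. With the given parameter choice, the other terms are also bounded above by a multiple of $\alpha^{2\kappa}$. □

**Example 3.5** Let $F$ be a bounded linear operator between Hilbert spaces, and let $U$ be a ball around $x^\dagger$. As in [9, Prop. 4.1], let $w(x^\dagger+h)=\langle\xi,h\rangle-\langle Qh,h\rangle$ with $0\le Q\le\mu F^*F$. If $\xi=F^*p$, then (10) holds with $\beta=1$ and $\Phi(t)=\mu t$.

Assume further that $p=Fv$ and $\mathcal R(x^\dagger-tv)\le\mathcal R(x^\dagger)-t\langle\xi,v\rangle+Ct^2$ for small $t>0$. Then $u=x^\dagger-\alpha v$ shows that $\tau(\alpha)\le C\alpha^2$. The rate $O(\delta)$ of [9] therefore improves to $O(\delta^{4/3})$.

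We return to the two-sided estimate. If $U$ and $\ell$ are convex and (5) holds, then Lemma 2.5 and (9) give, for every $\theta\in(0,1)$,
$$\ell(\hat x)\le\ell(x)+\theta D(x)+K_\theta D(\hat x)\qquad\text{for all }x\in U. \tag{11}$$
This inequality allows us to exchange the regularization term.

**Theorem 3.6** *Let $U$ be convex. Let $\mathcal R_1$ and $\mathcal R_2$ have the common subgradient $w$ at $x^\dagger$, and let their Bregman distances $D_1$ and $D_2$ both satisfy (5) with the same gauge $N$. Then there is a constant $C$, depending only on $c$, $q$, and $M/m$, such that*
$$C^{-1}N(\hat x_2-x^\dagger)\le N(\hat x_1-x^\dagger)\le C\,N(\hat x_2-x^\dagger).$$
*This holds for all $F$, $\mathcal S$, $\alpha$, and $y$ for which $\ell$ is convex on $U$, and for all regularized solutions $\hat x_i$ belonging to $\mathcal R_i$.*

Proof: Both problems have the same function $\ell$. We use first the minimality of $\hat x_1$, and then (11) for $\mathcal R_2$ with $\theta=m/(2M)$:
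$$D_1(\hat x_1)\le D_1(\hat x_2)+\ell(\hat x_2)-\ell(\hat x_1)\le D_1(\hat x_2)+\theta D_2(\hat x_1)+K_\theta D_2(\hat x_2).$$
By (5), this gives $\frac m2N(\hat x_1-x^\dagger)\le M(1+K_\theta)N(\hat x_2-x^\dagger)$. The other inequality follows by symmetry. □

If $N$ is convex, we may take $\mathcal R_2=w+mN(\cdot-x^\dagger)$, whose Tikhonov functional is convex on $U$. Every upper or lower error bound for this convex problem then holds for the non-convex one, up to a constant. Since the comparison holds for each pair $(\alpha,y)$, it also covers random noise and data dependent parameters.

**Remark 3.7** Convex summands of $\mathcal R$, such as the total variation, can be included in $w$. Then $D$ measures only the remaining part of $\mathcal R$.

The condition $q>1$, which excludes pure sparsity terms, cannot be dropped. On $X=Y=\mathbb R$, let $F=\mathrm{id}$, $x^\dagger=0$, $w=0$, and $\mathcal S(z,y)=\frac12(z-y)^2$. For $\mathcal R_1=|x|$, $\mathcal R_2=2|x|$, and $y=2\alpha$, we have $\hat x_1=\alpha$ but $\hat x_2=0$.

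## 4. Regularization on Hilbert Spaces

Let $X$ and $Y$ be real Hilbert spaces and $\mathcal S(z,y)=\frac12\|z-y\|^2$. Let $U$ be the closed ball of radius $\rho\in(0,\infty]$ around $x^\dagger$, and write $z(h):=F(x^\dagger+h)-y^\dagger$. We assume that there are a bounded linear operator $A\colon X\to Y$, elements $\xi\in X$ and $p\in Y$, and constants $L,\mu\ge0$ and $0<m\le M$ such that the following hold for $\|h\|\le\rho$:

(B1) The remainder $r(h):=z(h)-Ah$ satisfies $\|r(h)\|\le L\|h\|^2$.

(B2) The function $G(h):=\mathcal R(x^\dagger+h)-\mathcal R(x^\dagger)-\langle\xi,h\rangle-\langle p,r(h)\rangle$ satisfies
$$m\|h\|^2-\mu\|z(h)\|^2\le G(h)\le M\|h\|^2 .$$

Both conditions concern expansions at $x^\dagger$ only. The function $G+\mu\|z\|^2$ is a Bregman distance in the sense of Definition 2.1. For linear $F$ we have $A=F$ and $L=0$, and $p$ plays no role.

With $e:=y-y^\dagger$ we define
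$$h_*:=(\alpha+A^*A)^{-1}(A^*e-\alpha\xi),\qquad p_*:=(e-Ah_*)/\alpha .$$
For quadratic $\mathcal R$, comparison with the linearized problem is a classical tool (see, for instance, [24]). The next theorem gives such a comparison in both directions for non-convex $\mathcal R$.

**Theorem 4.1** *Assume (B1) and (B2). Let $\alpha>0$ and $y\in Y$ satisfy*
$$4\mu\alpha\le1,\qquad\|h_*\|\le\rho,\qquad L\|p_*-p\|\le m/2,\qquad L^2\|h_*\|^2\le\alpha. \tag{12}$$
*Then, with $C_1:=2\mu\|A\|^2$, every regularized solution satisfies*
$$\frac{\|h_*\|}{15+8M+C_1}\le\|\hat x-x^\dagger\|\le\frac2m\sqrt{1+m(2M+C_1)}\;\|h_*\|. \tag{13}$$
*If $F$ is linear and $U=X$, then (12) reduces to $4\mu\alpha\le1$, so that (13) holds for all data $y$.*

For linear $F$ this is, apart from the constants, Theorem 3.6 with $\mathcal R_2(x^\dagger+h)=\langle\xi,h\rangle+\frac12\|h\|^2$. For non-linear $F$ the function $\ell$ need not be convex, and we argue directly.

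Proof: Let $a(h):=z(h)-Ah_*=A(h-h_*)+r(h)$. We have $z(h)-e=a(h)-\alpha p_*$ and $A^*p_*=\xi+h_*$. Expanding the square shows that $J(x^\dagger+h)$ differs by a constant from
$$H(h):=\frac{\|a(h)\|^2}{2\alpha}-\langle h_*,h\rangle+\tilde G(h),\qquad\tilde G(h):=G(h)+\langle p-p_*,r(h)\rangle .$$
By (B1), (B2), and (12),
$$\tfrac m2\|h\|^2-\mu\|z(h)\|^2\le\tilde G(h)\le2M\|h\|^2. \tag{14}$$
The element $\hat h:=\hat x-x^\dagger$ minimizes $H$ on the ball $\|h\|\le\rho$, which contains $h_*$.

We first prove the upper bound. Since $4\mu\alpha\le1$, we have $\mu\|z(\hat h)\|^2\le\|a(\hat h)\|^2/(2\alpha)+C_1\|h_*\|^2$. Therefore
$$H(\hat h)\ge\tfrac m2\|\hat h\|^2-\|h_*\|\|\hat h\|-C_1\|h_*\|^2\ge\tfrac m4\|\hat h\|^2-\bigl(\tfrac1m+C_1\bigr)\|h_*\|^2 .$$
On the other hand, $a(h_*)=r(h_*)$, so that
$$H(h_*)\le\frac{L^2\|h_*\|^4}{2\alpha}-\|h_*\|^2+2M\|h_*\|^2\le2M\|h_*\|^2 .$$
Now $H(\hat h)\le H(h_*)$ gives the second inequality in (13).

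For the lower bound, let $t:=1/(15+8M+C_1)$. Suppose that $h_*\ne0$ and $\|\hat h\|\le t\|h_*\|$. The element $k:=(1-t)\hat h+th_*$ lies in the ball and satisfies $\|k\|\le2t\|h_*\|$. Moreover, $a(k)=(1-t)a(\hat h)+v$ with $v:=r(k)-(1-t)r(\hat h)$, and
$$\|v\|\le5Lt^2\|h_*\|^2\le5t^2\sqrt\alpha\,\|h_*\| .$$
The convexity of the squared norm yields
$$\|a(k)\|^2\le(1-t)\|a(\hat h)\|^2+\|v\|^2/t\le\|a(\hat h)\|^2+25t^3\alpha\|h_*\|^2 .$$
Next, we have $\langle h_*,k-\hat h\rangle\ge t(1-t)\|h_*\|^2$ and $\tilde G(k)\le8Mt^2\|h_*\|^2$. Since $L^2\|\hat h\|^2\le\alpha$, (14) also gives
$$-\tilde G(\hat h)\le\mu\|z(\hat h)\|^2\le2\mu(\|A\|^2+\alpha)\|\hat h\|^2\le\bigl(C_1+\tfrac12\bigr)t^2\|h_*\|^2 .$$
Adding these estimates, we obtain
$$H(k)-H(\hat h)\le t\bigl[(14+8M+C_1)t-1\bigr]\|h_*\|^2<0 .$$
This contradicts the minimality of $\hat h$. □

We now transfer the converse and saturation results of Neubauer [20] to non-convex terms. Assume that regularized solutions exist. Let $E(\alpha,\delta)$ be the supremum of $\|\hat x-x^\dagger\|$ over all data with $\|y-y^\dagger\|\le\delta$ and all regularized solutions, and put
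$$b(\alpha):=\|\alpha(\alpha+A^*A)^{-1}\xi\|,\qquad n(\alpha):=\|(\alpha+A^*A)^{-1}A^*\| .$$
Let $P_\lambda$ be the spectral projection of $A^*A$ for the interval $[0,\lambda]$. For $0<\nu<2$, we say that $\xi$ has *smoothness $\nu$* if $\|P_\lambda\xi\|=O(\lambda^{\nu/2})$ as $\lambda\to0$. We say that $\xi$ has *smoothness 2* if $\xi\in\operatorname{Ran}(A^*A)$. The symbol $\asymp$ denotes two-sided bounds with constants independent of $\alpha$ and $\delta$.

**Corollary 4.2** *Assume (B1), (B2), and the existence of regularized solutions.*

*(i) Let $F$ be linear and $U=X$, and fix $\alpha_0>0$ with $4\mu\alpha_0\le1$. Then*
$$E(\alpha,\delta)\asymp b(\alpha)+\delta n(\alpha) \tag{15}$$
*for all $\alpha\le\alpha_0$ and $\delta\ge0$. For $0<\nu\le2$, we have $\inf_{\alpha\le\alpha_0}E(\alpha,\delta)=O(\delta^{\nu/(\nu+1)})$ if and only if $\xi$ has smoothness $\nu$. If $\operatorname{Ran}F$ is not closed and the infimum is $o(\delta^{2/3})$, then $\xi=0$.*

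*(ii) Let $F$ be possibly non-linear. Assume that the element $p$ in (B2) satisfies $\xi=A^*p$ and $p\in\overline{\operatorname{Ran}A}$. Then (15) holds whenever $\alpha$ and $\delta/\alpha$ are sufficiently small. For $1<\nu\le2$ and $\alpha=\delta^{2/(\nu+1)}$, we have $E(\alpha,\delta)=O(\delta^{\nu/(\nu+1)})$ if and only if $\xi$ has smoothness $\nu$.*

Proof: Using both $e$ and $-e$, we see that $\sup_{\|e\|\le\delta}\|h_*\|$ lies between $\max\{b(\alpha),\delta n(\alpha)\}$ and $b(\alpha)+\delta n(\alpha)$. Thus (15) holds whenever (12) holds for all $\|e\|\le\delta$. This is the case in (i).

In (ii), let $\omega:=(\alpha+AA^*)^{-1}(e-\alpha p)$. Then $h_*=A^*\omega$ and $p_*-p=\omega$, and
$$\|\omega\|\le\frac\delta\alpha+\|\alpha(\alpha+AA^*)^{-1}p\|,\qquad\frac{\|h_*\|^2}\alpha\le\|\omega\|\Bigl(\frac\delta\alpha+\|p\|\Bigr).$$
Since $p\perp\ker A^*$, both bounds tend to zero as $\alpha$ and $\delta/\alpha$ tend to zero. This proves (12).

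The remaining argument is spectral theory as in [20], and we include it for completeness. Let $\Sigma$ be the spectrum of $A^*A$. Then $n(\alpha)=\max_{\lambda\in\Sigma}\sqrt\lambda/(\alpha+\lambda)\le1/(2\sqrt\alpha)$, the function $b$ is non-decreasing, and
$$\tfrac14\|P_\alpha\xi\|^2\le b(\alpha)^2\le\|P_\alpha\xi\|^2+\sum_{j\ge0}4^{-j}\|P_{2^{j+1}\alpha}\xi\|^2 .$$
If $\xi=A^*Av$, then $b(\alpha)\le\alpha\|v\|$. Conversely, if $b(\alpha_k)\le C'\alpha_k$ along a null sequence, then a weak cluster point $v$ of $(\alpha_k+A^*A)^{-1}\xi$ satisfies
$$A^*Av=\xi,\qquad\|v\|\le C'. \tag{16}$$
Hence smoothness $\nu$ is equivalent to $b(\alpha)=O(\alpha^{\nu/2})$. With $\alpha=\delta^{2/(\nu+1)}$, this proves (ii) and the sufficiency in (i).

For the necessity in (i), assume that $\inf_{\alpha\le\alpha_0}[b(\alpha)+\delta n(\alpha)]<C\delta^{\nu/(\nu+1)}$ for small $\delta>0$. Since $\|P_0\xi\|\le b(\alpha)$ for all $\alpha$, we get $P_0\xi=0$.

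For small $\lambda\in\Sigma\setminus\{0\}$, let $\delta:=(2C\sqrt\lambda)^{\nu+1}$. Every $\alpha\le\lambda$ satisfies $\delta n(\alpha)\ge\delta/(2\sqrt\lambda)=C\delta^{\nu/(\nu+1)}$. The assumed bound is therefore realized by some $\alpha>\lambda$, and
$$b(\lambda)\le b(\alpha)\le C(2C)^\nu\lambda^{\nu/2}.$$
As $P_\lambda$ is constant on the gaps of $\Sigma$, this proves smoothness $\nu$ for $\nu<2$.

Now let $\nu=2$. If $\operatorname{Ran}A$ is closed, then $P_0\xi=0$ already gives $\xi\in\operatorname{Ran}(A^*A)$. Otherwise $\Sigma\setminus\{0\}$ contains a null sequence, and (16) holds with $C'=4C^3$. In the case of a rate $o(\delta^{2/3})$, the constant $C$ is arbitrarily small, so that $\xi=0$. □

**Remark 4.3** For linear $F$ and $\xi\ne0$, the rates with $\nu>1$ cannot be obtained from (3). Indeed, inserting $x=x^\dagger-t\xi$ into (2) and using (B2) gives $\Phi(t^2\|F\xi\|^2/2)\ge(t-Mt^2)\|\xi\|^2$ for small $t>0$. With $\Delta=\delta^2/2$, the right hand side of (3) is therefore at least of order $\delta$ for every admissible $\Phi$. The actual Bregman error is $O(\delta^{2\nu/(\nu+1)})$.

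**Example 4.4 (Phase separation)** Let $X=H^1(0,1)$ with $\|x\|^2=\int(x')^2+x^2$, and let $F$ be bounded, linear, and injective. We consider a diffuse interface analogue of [9, Example 4.4],
$$\mathcal R(x)=\int_0^1(x')^2+(|x|-1)^2=\|x\|^2-2\|x\|_{L^1}+1 .$$
This functional is coercive and weakly sequentially lower semi-continuous, so minimizers exist.

Assume that $|\{|x^\dagger|\le t\}|\le c_0t$ for all $t>0$. This holds, for instance, if $x^\dagger\in C^1[0,1]$ has only simple zeros. With $\langle\xi,h\rangle:=2\langle x^\dagger,h\rangle-2\int\operatorname{sgn}(x^\dagger)h$ we have
$$G(h)=\|h\|^2-2\int_0^1\bigl(|x^\dagger+h|-|x^\dagger|-\operatorname{sgn}(x^\dagger)h\bigr).$$
The integrand lies between $0$ and $2|h|$, and it vanishes where $|x^\dagger|>\|h\|_\infty$. Thus
$$\|h\|^2-4c_0\|h\|_\infty^2\le G(h)\le\|h\|^2 .$$

There is a constant $\mu$ such that $4c_0\|h\|_\infty^2\le\frac12\|h\|^2+\mu\|Fh\|^2$ for all $h$. Otherwise there would be unit vectors $h_k$ with $Fh_k\to0$ and $4c_0\|h_k\|_\infty^2>\frac12$. By injectivity they would converge weakly to zero, and hence uniformly, which is a contradiction.

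So (B2) holds on $U=X$ with $m=\frac12$ and $M=1$. Theorem 4.1 and Corollary 4.2(i) therefore determine the order of the error of all global minimizers when $4\mu\alpha\le1$.

If $x^\dagger$ has a zero, this problem is not even locally convex. The functions $x_\varepsilon:=\operatorname{sgn}(x^\dagger)(|x^\dagger|-\varepsilon)_+$ converge to $x^\dagger$ in $X$ and vanish on sets of positive measure. Hence $t\mapsto\mathcal T_\alpha(x_\varepsilon+t,y)$ has a concave kink at $t=0$, for every $\alpha$ and $y$.

## 5. Regularization on Banach Spaces

Let $X$ and $Y$ be real Banach spaces, let $F$ be bounded and linear, and let $U=X$. We assume the following:

(C1) The subgradient has the form $w(x^\dagger+h)=\langle\xi,h\rangle-\chi(Fh)$, where $\xi\in X^*$ and $\chi\colon Y\to\mathbb R$ satisfies $\chi(0)=0$.

(C2) The estimate (5) holds with a convex and even gauge $N$.

(C3) The function $g(z):=\mathcal S(y^\dagger+z,y)/\alpha-\chi(z)$ is convex. It is finite and continuous at some point of $\operatorname{Ran}F$.

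Then $\ell(x^\dagger+h)=g(Fh)+\langle\xi,h\rangle$ is convex. With the usual convex conjugates $N^*$ and $g^*$, we define
$$\Gamma(h,p):=g(Fh)+g^*(-p)+\langle p,Fh\rangle,$$
$$d(\alpha,y):=\inf_{h\in X,\;p\in Y^*}\bigl[N(h)+N^*(F^*p-\xi)+\Gamma(h,p)\bigr].$$
All three summands are non-negative. The function $d$ depends on $\mathcal R$ only through $w$ and $N$.

**Theorem 5.1** *Assume (C1) and (C2). There is a constant $C$, depending only on $m$, $M$, $c$, and $q$, such that*
$$C^{-1}d(\alpha,y)\le D(\hat x)\le C\,d(\alpha,y)$$
*for all $\alpha$ and $y$ satisfying (C3) and all regularized solutions.*

Proof: Let $\hat h=\hat x-x^\dagger$. By (5), it suffices to compare $N(\hat h)$ with $d(\alpha,y)$.

Take a pair $(h,p)$ for which the three summands are finite, and let $\eta:=F^*p-\xi$. From $\Gamma(\hat h,p)\ge0$ we obtain
$$\ell(x^\dagger+h)-\ell(\hat x)\le\Gamma(h,p)+\langle\eta,\hat h-h\rangle .$$
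The minimality of $\hat x$ therefore gives
$$mN(\hat h)\le MN(h)+\Gamma(h,p)+\langle\eta,\hat h\rangle-\langle\eta,h\rangle .$$
For $0<t\le1$, Young's inequality yields
$$-\langle\eta,h\rangle\le N(h)+N^*(\eta),\qquad\langle\eta,\hat h\rangle\le ct^{q-1}N(\hat h)+N^*(\eta)/t .$$
We fix $t$ with $ct^{q-1}\le m/2$ and take the infimum over $(h,p)$. This proves the upper bound.

For the lower bound, we apply (11) with $\theta=\min\{1/2,1/M\}$ and obtain
$$\ell(\hat x)-K_\theta MN(\hat h)\le\inf_{h\in X}\bigl[g(Fh)+\langle\xi,h\rangle+N(h)\bigr].$$
The infimum is finite, all terms are convex, $N$ is finite, and $g$ is finite and continuous at a point of $\operatorname{Ran}F$. By Fenchel's duality theorem [4, Chap. III, Thm. 4.1], the infimum equals $-g^*(-p)-N^*(F^*p-\xi)$ for some $p\in Y^*$. With $\eta=F^*p-\xi$, the last inequality becomes
$$\Gamma(\hat h,p)+N^*(\eta)\le K_\theta MN(\hat h)+\langle\eta,\hat h\rangle .$$
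Moreover, $\langle\eta,\hat h\rangle\le\frac12N^*(\eta)+\frac12N(2\hat h)\le\frac12N^*(\eta)+cN(\hat h)$. Testing the definition of $d$ with $(\hat h,p)$, we conclude that
$$d(\alpha,y)\le(1+2K_\theta M+2c)N(\hat h).$$
□

**Example 5.2** Let $\chi=0$ and $\mathcal S(z,y)=\|z-y\|^r/r$, where $r>1$ and $1/r+1/r_*=1$. With $e=y-y^\dagger$ we have
$$\Gamma(h,p)=\frac{\|Fh-e\|^r}{r\alpha}+\frac{\alpha^{r_*-1}\|p\|^{r_*}}{r_*}+\langle p,Fh-e\rangle .$$
If we fix $h=0$ in the definition of $d$, we obtain an approximate source condition for $\xi$, as used for low rates. If instead $\xi=F^*p$ and we fix this $p$, we obtain a condition of the type used for higher rates in [12, 25]. Theorem 5.1 shows that optimizing over both variables gives the exact order of the error. For linear methods on Hilbert spaces, sharp converse results in terms of distance functions go back to [7].

## 6. Conclusion

Centring the variational inequality at the minimal value of the Tikhonov functional improves the main estimate of [9] under its original assumptions. With an additional linear term and a suitable comparison element, it gives rates up to $O(\delta^{4/3})$ for non-convex regularization terms and non-linear operators with values in a Hilbert space.

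If $\ell$ is convex and the weak triangle inequality holds, the improved estimate is sharp up to a constant for each individual right hand side. If, in particular, the Bregman distance is equivalent to a gauge, then the order of the error depends on the regularization term only through this gauge and the subgradient at $x^\dagger$. For linear equations on Hilbert spaces with quadratic similarity term, non-convex terms satisfying (B2) globally thus have the same rates, converse results, and saturation as quadratic regularization.
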